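# Sharp Thresholds for Counting Communities in Generic Weak-Signal Networks and Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

How many communities can be detected in a network or a uniform hypergraph when the signal is too weak to locate any of them? We study this question in the Degree-Corrected Mixed-Membership (DCMM) model. In the worst case, even a second community is undetectable once the signal-to-noise ratio $\ell$ tends to $0$. We show that almost every model behaves differently. Suppose that the community tensor is a vanishing perturbation of the all-ones tensor in a fixed direction, the memberships are independent, the normalized degree parameters have bounded moments, the average degree is at least of constant order, and $\ell=O(1)$. For almost every direction and community proportions, a model with a fixed number $K$ of communities can be separated from all DCMM models with fewer communities if and only if $n\ell^{k}\to\infty$. The integer $k\asymp\log K$ is obtained by counting rooted hypertrees. For networks it equals $3,5,7,9$ when $K=2$, $3$–$4$, $5$–$8$, $9$–$17$. We also find the exponent, whenever it is finite, for every network model with a definite perturbation. The lower bounds use a *tree matching strategy*. They are attained by a linear-time estimator whose probability of overestimating $K$ is controlled in every DCMM model. Its power requires the degree parameters to be known up to a common factor, as they are in the stochastic block model.

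## 1 Introduction

Most methods for analyzing a network or a hypergraph take the number of communities $K$ as an input. It is therefore important to know when the data determine $K$. Jin, Ke and Liang [9] studied the first step, testing $K=1$ against $K>1$, and named the estimation of $K$ as a main motivation. Their guiding question was to find, for a given alternative, the null that is hardest to separate from it. We take up this question for nulls with any number of communities.

Fix $m\ge2$; the case $m=2$ gives networks. For each $m$-subset $e$ of $\{1,\dots,n\}$, let $\mathcal A_e\in\{0,1\}$ indicate whether $e$ is a hyperedge. For an order-$m$ tensor $\mathcal P$, write $[\mathcal P;x_1,\dots,x_m]$ for the associated multilinear form.

**Definition 1.1.** *In a DCMM model with $K$ communities, the $\mathcal A_e$ are independent Bernoulli variables with means*
$$\mathcal Q_e=\theta_e\,[\mathcal P;\pi_{i_1},\dots,\pi_{i_m}],\qquad \theta_e=\theta_{i_1}\cdots\theta_{i_m},\qquad e=\{i_1,\dots,i_m\}.\tag{1.1}$$
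*Here $\theta_i>0$, each $\pi_i$ is a probability vector in $\mathbb R^K$, and $\mathcal P$ is a nonnegative symmetric tensor whose $K\times K^{m-1}$ matricization has rank $K$.*

If $\mathcal P$ has a positive diagonal, the unit-diagonal normalization of [9] can be restored without changing $\mathcal Q$ or $K$.

Data cannot rule out additional, extremely weak communities. As in other problems of one-sided inference [5], the meaningful goal is a lower confidence bound.

**Definition 1.2.** *An estimator $\hat K$ is honest if $\sup\mathbb P(\hat K>K)\to0$, where the supremum is over all DCMM models on $n$ nodes. We say that $J$ communities are detectable in a given sequence of models if some honest estimator satisfies $\mathbb P(\hat K\ge J)\to1$ along that sequence.*

Equivalently, the sequence can be tested against the composite null $K<J$ with vanishing Type I and Type II errors. Our alternatives are the *weak-signal models*
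$$\pi_i\overset{iid}{\sim}F,\qquad \mathcal P=\mathbf 1+\epsilon\,\mathcal B,\qquad \epsilon=\epsilon_n\to0.\tag{1.2}$$
Here $\mathbf 1$ is the all-ones tensor, $(K,\mathcal B,F)$ is fixed, and $\mathbb E_F[\pi\pi']$ is nonsingular. Let $\bar\theta$ be the average of the $\theta_i$, and put
$$d=n^{m-1}\bar\theta^{\,m},\qquad \ell=d\epsilon^2.$$
Then $d$ is the order of the average degree. In the generic and definite models studied below, the singular values $\mu_2,\dots,\mu_K$ of the matricization of $\mathcal P$ are of order $\epsilon$. Under our conditions on $\theta$, $\ell$ then has the order of the signal-to-noise ratio $\|\theta\|_1^{m-2}\|\theta\|^2\mu_2^2$ of [9].

**Example 1** *(planted partition).* Let all $\theta_i$ be equal, let each node belong to community $a$ with probability $h_a$, and let $\mathcal B_{a_1\cdots a_m}=1\{a_1=\dots=a_m\}$. This is the two-parameter stochastic block model (SBM).

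Existing theory places the boundary for this problem at $\ell\asymp1$. Jin, Ke and Liang [9] used degree matching to construct models that cannot be told from one community when $\ell\to0$. For networks, Jin, Ke, Luo and Wang [10] proved a minimax lower bound for estimating $K$ in the same regime, and gave a consistent estimator for diverging signal. Spectral estimators [12, 17] count the communities above the Kesten–Stigum threshold, which is also at $\ell\asymp1$. In planted dense subgraph models, counting communities is as hard as finding them for low-degree polynomials [15, 16]. Further low-degree bounds between two planted models are given in [4].

More is known to be possible when communities differ in their expected degrees. A degree-based test can then beat $\ell\asymp1$ against an Erdős–Rényi null ([3] and [9, Section 2.4]), although it fails against degree-corrected nulls. Counts of acyclic patterns can also be used to fit block models with known $K$ [2]. These results do not give the signal strength that a given model needs in order to rule out every DCMM model with fewer communities.

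**Our contributions.** We attach to each model (1.2) a nondecreasing sequence of integers $\kappa_1,\kappa_2,\dots$, the *visible ranks*. Under the conditions (2.1) below, we prove the following.

- If $n\ell^{k}\to\infty$, then $\kappa_k$ communities are detectable. A linear-time estimator detects them, given $\theta$ up to a scalar (Section 3).
- If $n\ell^{k+1}=O(1)$ and a regularity condition holds, then no more than $\kappa_k$ communities are detectable, even if $\theta$ is given (Section 2).
- Almost every model is regular and has $\kappa_k=\min\{K,\rho_k\}$, where $\rho_k$ counts rooted hypertrees. Every network model with definite $\mathcal B$ is also regular (Section 4).

The first values of $\rho_k$ are as follows.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $m=2$ | 1 | 1 | 2 | 2 | 4 | 4 | 8 | 8 | 17 | 17 | 37 |
| $m=3$ | 1 | 1 | 2 | 2 | 4 | 5 | 9 | 12 | 22 | 33 | 59 |

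The region $\ell\to0$ thus contains a staircase of phase transitions. In a generic network, the second community becomes detectable at $\ell\asymp n^{-1/3}$. The third and fourth appear together at $n^{-1/5}$, and the next four at $n^{-1/7}$. There are no logarithmic gaps. At these signal strengths the data carry asymptotically no information on the membership of any given node.

Several ingredients have precedents. Tree matching extends the degree matching of [9], and plays the role that moment matching plays for finite mixtures [8, 18]. Our rank statistic is a noisy connection matrix in the sense of [6], computed with node splitting as in [1]. The projection that builds the null is modeled on Padé approximation and partial realization [7]. The divergence bound is in the spirit of cluster expansions [11] and information percolation [14]. Apart from Otter's count of trees [13], our proofs use no result from these papers.

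## 2 Lower Bounds by Tree Matching

We write $C,c$ for positive constants that do not depend on $n$. Besides (1.2), we assume
$$\theta_{\max}\le c_0<1,\qquad \frac1n\sum_{i=1}^n(\theta_i/\bar\theta)^j=O(1)\ \text{ for each fixed } j,\qquad d\ge1,\qquad \ell=O(1).\tag{2.1}$$
The second condition allows $\theta_{\max}/\theta_{\min}$ to diverge, and the results at level $k$ use it only for $j\le k+2$. The third allows everything from bounded degrees to dense hypergraphs. The last restricts attention to weak signals.

### 2.1 Hypertrees and the visible rank

A *hypertree* is an $m$-uniform hypergraph whose vertex–hyperedge incidence graph is a tree. Its size $|T|$ is its number of hyperedges. A connected hypergraph of size $j$ has at most $j(m-1)+1$ vertices, with equality exactly for hypertrees.

We allow the rooted hypertree that consists of the root alone. A rooted hypertree $S$ is *planted* if its root lies in exactly one hyperedge. It is then determined by the multiset of rooted hypertrees $R_1,\dots,R_{m-1}$ attached to the other vertices of that hyperedge, which we call its *branches*. Every rooted hypertree is a multiset of planted ones glued at their roots. We write $S_0$ for the planted hypertree of size one.

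We work in $L^2(F)$. Let $\mathcal L$ be the $K$-dimensional space of linear functions of $\pi$, which contains the constant $1$. Put $B(x_1,\dots,x_m)=[\mathcal B;x_1,\dots,x_m]$ and $W=1+\epsilon B$. For a function $\psi$ of $m-1$ variables, let
$$(B\psi)(x)=\mathbb E[B(x,x_2,\dots,x_m)\,\psi(x_2,\dots,x_m)],\qquad x_j\overset{iid}{\sim}F.$$
Give the vertices of a rooted hypertree $R$ independent labels from $F$, and define
$$\phi_R(x)=\mathbb E\Big[\prod_{e\in R}B(x_e)\,\Big|\,x_{\rm root}=x\Big].$$
These functions multiply under gluing. For planted $S$ we have $\phi_S=B\psi_S$, where $\psi_S=\phi_{R_1}\otimes\dots\otimes\phi_{R_{m-1}}$. Introduce
$$U_s={\rm span}\{\phi_R:|R|\le s\},\qquad \Psi_t={\rm span}\{\psi_S:|S|\le t\},\qquad V_t=\mathbb R1+B\Psi_t^0 .$$
Here all orderings of the branches are allowed, and $\Psi^0_t$ is the mean-zero part of $\Psi_t$. The space $V_t\subseteq\mathcal L\cap U_t$ is generated by
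$$1\qquad\text{and}\qquad \phi_S-(\mathbb E\psi_S)\,\phi_{S_0},\quad S\ne S_0,\ |S|\le t.\tag{2.2}$$

Replace $B$ by $\alpha+\beta B$ with $\beta\ne0$ and expand the products. Each new rooted function is a combination of old ones of no larger size, and conversely. Hence *$U_s$, $\Psi_t$ and $V_t$ are unchanged by such a replacement*.

**Definition 2.1.** *For $k\ge1$, let $s=\lfloor k/2\rfloor$ and $t=\lceil k/2\rceil$. The visible rank $\kappa_k$ is the rank of the inner product restricted to $U_s\times V_t$.*

We keep this meaning of $s$ and $t$ whenever $k$ is given. The sequence $\kappa_k$ is nondecreasing, $\kappa_1=1$, and $\kappa_k\le K$. For even $k$, $\kappa_k=\dim V_t$.

### 2.2 Region of Impossibility

A bar over a function or a space denotes orthogonal projection onto $\mathcal L$.

**Definition 2.2.** *The model is regular at level $k$ if $\kappa_k=K$, or if both of the following hold.*

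- *(R1) No nonzero element of $\bar U_{t-1}$ is orthogonal to $V_t$.*
- *(R2) If $k$ is even, then $1\notin B\Psi^0_t$.*

Write $\hom(T,W)=\mathbb E\prod_{e\in T}W(x_e)$. The tree matching strategy replaces $W$ by a kernel $\widetilde W$ of rank at most $\kappa_k$ such that
$$\hom(T,\widetilde W)=\hom(T,W)\qquad\text{for all hypertrees with }|T|\le k.\tag{2.3}$$
For $k=2$ it gives the rank-one kernel with the same expected degrees as $W$, which is a form of degree matching.

**Theorem 2.1** (Impossibility)**.** *Let $\mathbb P$ be a model (1.2) that satisfies (2.1) and is regular at level $k$. Suppose $n\ell^{k+1}=O(1)$. For large $n$ there is a mixture $\widetilde{\mathbb P}$ of DCMM models with at most $\kappa_k$ communities such that*
$${\rm KL}(\mathbb P\,\|\,\widetilde{\mathbb P})\le C\,(n\ell^{k+1}+\ell^2).$$
*Consequently, every honest estimator satisfies $\mathbb P(\hat K>\kappa_k)\to0$. If $n\ell^{k+1}\to0$, the Type I and Type II errors of any test between $\widetilde{\mathbb P}$ and $\mathbb P$ sum to at least $1-o(1)$.*

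**Remark** *(Both hypotheses are mixtures).* The $\chi^2$ calculation of [9] uses the independence of the hyperedges under the null, which fails for $\widetilde{\mathbb P}$. We instead reveal the hyperedges one at a time and compare the two posterior distributions. This bounds the divergence by a sum over connected sub-hypergraphs (Lemma A.3), in which (2.3) cancels the leading terms.

**Remark** *(The least favorable null).* The null has mixed memberships, and its degree parameters are $\theta_i(1+O(\epsilon))$. The theorem therefore concerns the DCMM class. Smaller null classes may be easier to reject.

## 3 Tightness of the Lower Bounds

The estimator takes a depth $k_0$, a threshold $\tau\ge2$, and a positive vector $\vartheta$, which is a guess of $\theta$ up to scale. For an SBM, with or without mixed memberships, one takes $\vartheta=(1,\dots,1)'$, and no model parameter is needed. Put $s_0=\lfloor k_0/2\rfloor$ and $t_0=\lceil k_0/2\rceil$.

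*Step 1 (splitting).* Let $C_0=n\|\vartheta\|^2/\|\vartheta\|_1^2$, and keep the nodes with $1/2\le\vartheta_i/\bar\vartheta\le4C_0$. The other nodes carry at most $3/4$ of $\|\vartheta\|_1$, so at least $n/(16C_0)$ nodes remain. Divide them into disjoint groups of equal and maximal size:

- a calibration group $I_0$;
- central groups $I_1,\dots,I_m$;
- a group $I_{j,R,v}$ for each $1\le j\le m$, each rooted hypertree $R$ with $|R|\le s_0$, and each non-root vertex $v$ of $R$.

If there are too few nodes, output $1$.

*Step 2 (calibration).* Rescale $\vartheta$ so that $\sum_{e\subseteq I_0}\vartheta_e=\max\{1,\sum_{e\subseteq I_0}\mathcal A_e\}$. Set
$$Z_e=(n^{m-1}\bar\vartheta^{\,m})^{1/2}\,(\mathcal A_e/\vartheta_e-1).$$

*Step 3 (rooted counts).* For $i\in I_j$, let $Y_R(i)$ be the average of $\prod_{e\in R}Z_e$ over all embeddings of $R$ that send the root to $i$ and each other vertex $v$ into $I_{j,R,v}$. The empty product is $1$.

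*Step 4 (rank).* Call $e=(i_1,\dots,i_m)\in I_1\times\dots\times I_m$ *central*. Define a matrix $X_e$, with rows indexed by rooted $R$ with $|R|\le s_0$ and columns by planted $S$ with $|S|\le t_0$, by
$$X_e(R,S)=Y_R(i_1)\,Y_{R_1}(i_2)\cdots Y_{R_{m-1}}(i_m).$$
Here $R_1,\dots,R_{m-1}$ are the branches of $S$ in a fixed order. Let $w_*$ be $\max_{R,i}Y_R(i)^{2m}$ times the number of entries of $X_e$, so that $\|X_e\|_F^2\le w_*$. With sums over central $e$, put
$$\hat M=\sum_e\mathcal A_eX_e,\qquad \hat v=w_*+\sum_e\mathcal A_e\|X_e\|_F^2,\qquad \hat K=\#\{j:\sigma_j(\hat M)>\tau\sqrt{\hat v}\},\tag{3.1}$$
where $\sigma_j$ is the $j$-th largest singular value.

The $Y_R$ can be computed from the leaves to the root. In each sum, the term $\mathcal A_e/\vartheta_e$ involves only observed hyperedges, and the term $-1$ factorizes. For fixed $(m,k_0)$ the cost is therefore linear in $n$ plus the number of hyperedges.

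**Theorem 3.1** (Honesty)**.** *For every $n$, $k_0$ and $\vartheta$, and every DCMM model with $K$ communities, $\mathbb P(\hat K>K)\le5/\tau$.*

This theorem needs neither (1.2) nor (2.1), and $\vartheta$ may be wrong.

**Theorem 3.2** (Tightness)**.** *Consider a model (1.2) that satisfies (2.1). Let $\vartheta$ be proportional to $\theta$, and fix $k\le k_0$. If $n\ell^k/\tau^2\to\infty$, then $\mathbb P(\hat K\ge\kappa_k)\to1$.*

Let $\tau\to\infty$ slowly. The three theorems show that, in a model that is regular at level $k$,
$$\mathbb P(\hat K=\kappa_k)\to1\qquad\text{when}\qquad n^{-1/k}\ll\ell\le Cn^{-1/(k+1)},$$
and that no honest estimator finds more communities.

**Remark** *(Some knowledge of $\theta$ is necessary).* For pure memberships and $\ell\to0$, multiplying each $\theta_i$ by a suitable community-dependent factor makes the model indistinguishable from $K=1$ [9, Theorem 3.1]. In this regime no honest estimator has power uniformly over all degree parameters.

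**Remark** *(The communities cannot be located).* Conditioning on all other memberships bounds the mutual information between $\pi_i$ and $\mathcal A$ by $C\epsilon^2\sum_{e\ni i}\theta_e\le C\ell\,\theta_i/\bar\theta$. If $\ell\le n^{-\delta}$ for some $\delta>0$, this tends to $0$ uniformly in $i$.

## 4 Sharp Phase Transitions

### 4.1 Generic models

Let $r_j$ and $p_j$ be the numbers of rooted and of planted hypertrees of size at most $j$, up to isomorphism. Since $p_j\le r_j\le p_{j+1}$, the quantity $\rho_k=\min\{r_s,p_t\}$ satisfies
$$\rho_{2j}=p_j,\qquad \rho_{2j+1}=r_j.$$
Define $k_m(J)=\min\{k:\rho_k\ge J\}$.

Fix any distribution $F_0$ on the probability simplex, let $\delta_a$ be the point mass at its $a$-th vertex, and consider
$$F=h_0F_0+\sum_{a=1}^Kh_a\delta_a,\qquad h=(h_0,\dots,h_K)\text{ a probability vector}.$$
The choice $F_0=\delta_1$ gives the models with pure memberships.

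**Theorem 4.1** (Phase transitions for generic models)**.** *Fix $m\ge2$, $K\ge2$ and $F_0$. For Lebesgue-almost every $(\mathcal B,h)$, the model is regular at every level and $\kappa_k=\min\{K,\rho_k\}$ for all $k$. For such a model (1.2), under (2.1) and for each $2\le J\le K$,*
$$J\text{ communities are detectable}\iff n\,\ell^{\,k_m(J)}\to\infty.$$
*The same holds for almost every $(\mathcal B,h)$ among those for which $\mathcal B$ has zero diagonal.*

Otter [13] proved that the number of unlabeled rooted trees with $j$ edges is $\alpha^{j+o(j)}$, where $\alpha=2.9557\ldots$. Hence
$$k_2(K)\sim\frac{2\log K}{\log\alpha}\qquad\text{as }K\to\infty.$$
For general $m$, padding edges with leaves embeds rooted trees into rooted hypertrees. Passing to incidence graphs embeds rooted hypertrees of size $j$ into rooted trees with $mj$ edges. So $k_m(K)\asymp\log K$.

### 4.2 Definite models

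Structured models such as Example 1 need not be generic. Call the model *definite* if the quadratic form
$$z\mapsto[\mathcal B;z,z,\mathbb E\pi,\dots,\mathbb E\pi]$$
is positive definite or negative definite on $\{z:\sum_az_a=0\}$. The positive case is a standard notion of assortativity.

**Lemma 4.1.** *A definite model satisfies (R1) at every level. If $m=2$, it also satisfies (R2) at every level.*

**Theorem 4.2** (Phase transitions for definite networks)**.** *Consider a definite model (1.2) with $m=2$ that satisfies (2.1). For $2\le J\le K$, let $k^*=\inf\{k:\kappa_k\ge J\}$. If $k^*<\infty$, then $k^*$ is odd, and $J$ communities are detectable if and only if $n\ell^{k^*}\to\infty$. If $k^*=\infty$, they are not detectable when $\ell\le n^{-\delta}$, for any fixed $\delta>0$.*

**Example 1** *(continued).* Suppose $h_1,\dots,h_K$ are positive and distinct, and (2.1) holds. Then all $K$ communities are detectable if and only if $n\ell^{k^*}\to\infty$, where
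$$k^*=2K-1\ \text{ if } m=2\text{ or }K\le3,\qquad k^*=2K-2\ \text{ if } m\ge3\text{ and }K\ge4.$$
The calculation is in Section D.4. For large $K$, the planted partition is thus much harder than a generic model. If all $h_a$ are equal, then every $\phi_R$ is constant and $\kappa_k=1$ for all $k$. This is the degree-matched situation of [9].

## 5 Conclusion

For regular weak-signal models satisfying (2.1), the number of detectable communities is the visible rank, and its jumps occur at $\ell\asymp n^{-1/k}$. For generic models the visible rank is a count of rooted hypertrees. The number of communities can then be determined polynomially below the worst-case boundary, in linear time, provided $\theta$ is known up to scale.

We have not treated growing $K$, degree parameters with very heavy tails, or non-uniform hypergraphs with separate degree parameters in each layer. It would also be interesting to find the exponents when the null is restricted to pure memberships.

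---

# Supplement

## A Proof of Theorem 2.1

We state four lemmas, deduce the theorem from them, and then prove the lemmas.

### A.1 Preliminary lemmas

The first two lemmas construct the null.

**Lemma A.1** (Tree matching)**.** *Let $\Gamma$ be a bounded operator on $L^2(F)$, with adjoint $\Gamma^*$, such that*

- *(i) $\Gamma u-u\perp\mathcal L$ for all $u\in U_{t-1}$;*
- *(ii) $\Gamma^*v=v$ for all $v\in W\Psi_s$;*
- *(iii) $\Gamma^*\mathcal L$ consists of bounded functions.*

*Then $\widetilde W=(\Gamma^*)^{\otimes m}W$ satisfies (2.3).*

**Lemma A.2** (Least favorable null)**.** *Suppose the model is regular at level $k$. For small $\epsilon$ there is a kernel $\widetilde W$ that satisfies (2.3) and $\|\widetilde W-1\|_\infty\le C\epsilon$, and has the form*
$$\widetilde W(x_1,\dots,x_m)=u(x_1)\cdots u(x_m)\,[\widetilde{\mathcal P};\tilde\pi(x_1),\dots,\tilde\pi(x_m)].$$
*Here $u=1+O(\epsilon)$, each $\tilde\pi(x)$ is a probability vector of dimension $\widetilde K\le\kappa_k$, and $\widetilde{\mathcal P}$ is a positive symmetric tensor whose matricization has rank $\widetilde K$.*

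The other two lemmas hold in a general setting. Fix $q_e\in(0,1)$ and $0<\eta\le1/2$, and put $\sigma_e^2=q_e(1-q_e)$. Consider two laws $\mathbb P$ and $\widetilde{\mathbb P}$. Under each of them, the nodes carry independent latent variables. Given these, the $\mathcal A_e$ are independent Bernoulli variables. The mean $\mathcal Q_e$ depends only on the latent variables in $e$ and satisfies $|\mathcal Q_e-q_e|\le\eta\sigma_e^2$. Define
$$y_e=\frac{\mathcal Q_e-q_e}{\sigma_e},\qquad a_e=\eta^2\sigma_e^2,\qquad \lambda=\max_i\sum_{e\ni i}a_e .$$
For a set $H$ of hyperedges, let $y_H=\prod_{e\in H}y_e$ and $a_H=\prod_{e\in H}a_e$, so that $y_H^2\le a_H$. Tildes mark the corresponding objects under $\widetilde{\mathbb P}$. Put $\Delta_H=\mathbb Ey_H-\widetilde{\mathbb E}\tilde y_H$.

**Lemma A.3** (Divergence between two mixtures)**.** *There is $c_m>0$, depending only on $m$, such that $\lambda\le c_m$ implies*
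$${\rm KL}(\mathbb P\,\|\,\widetilde{\mathbb P})\le4\sum_{H\ne\emptyset\text{ connected}}14^{|H|}\Delta_H^2 .$$

Call a set $G$ of hyperedges *anchored* at a node set $N$ if every connected component of $G$ meets $N$. The empty set is anchored.

**Lemma A.4.** *If $z\ge0$ and $3mz\lambda\le1$, then $\sum_{G\text{ anchored at }N}z^{|G|}a_G\le\exp(3z\lambda|N|)$.*

### A.2 Main proof

Take $\widetilde W$ from Lemma A.2. Under $\widetilde{\mathbb P}$, draw $x_i\overset{iid}\sim F$ and use the means $\theta_e\widetilde W(x_e)$. Given the $x_i$, this is a DCMM model with $\widetilde K$ communities and degree parameters $\theta_iu(x_i)$.

Apply Lemma A.3 with $q_e=\theta_e$ and $\eta=C\epsilon$, which is allowed because $\theta_e\le c_0^m<1$. Then $a_e\le C\epsilon^2\theta_e$. By (2.1) and $n\ell^{k+1}=O(1)$,
$$\lambda\le C\ell\,\theta_{\max}/\bar\theta\le C\ell\, n^{1/(k+2)}\to0.$$
We have
$$\Delta_H=\big[\hom(H,W-1)-\hom(H,\widetilde W-1)\big]\prod_{e\in H}(\theta_e/\sigma_e).$$
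Suppose $H$ is a hypertree of size at most $k$. Expanding $\prod_{e\in H}(W(x_e)-1)$ expresses $\hom(H,W-1)$ as a polynomial in the densities $\hom(T,W)$ of its sub-hypertrees. Hence $\Delta_H=0$ by (2.3).

For every other connected $H$ we use $\Delta_H^2\le4a_H$. Such an $H$ contains a connected $H_0$ of size $j=\min\{|H|,k+1\}$. Either $H_0$ is a hypertree and $j=k+1$, or it is not a hypertree and $2\le j\le k+1$. The set $H\setminus H_0$ is anchored at the nodes of $H_0$. By Lemma A.4, summing over it costs a bounded factor.

There are finitely many isomorphism types of $H_0$. For a type with $\nu$ vertices, (2.1) bounds the sum of $a_{H_0}$ over its copies by
$$C\epsilon^{2j}\prod_{v}\sum_i\theta_i^{\deg v}\le C\epsilon^{2j}n^{\nu}\bar\theta^{\,mj}=C\,n^{\nu-j(m-1)}\ell^{\,j}.$$
This is $Cn\ell^{k+1}$ in the first case and at most $C\ell^2$ in the second. The divergence bound follows.

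For any event $E$, data processing gives
$$\mathbb P(E)\log\big(1/\widetilde{\mathbb P}(E)\big)\le{\rm KL}(\mathbb P\,\|\,\widetilde{\mathbb P})+\log2.$$
For an honest estimator, $E=\{\hat K>\kappa_k\}$ has $\widetilde{\mathbb P}(E)\to0$, so $\mathbb P(E)\to0$. The last claim follows from Pinsker's inequality. ∎

### A.3 Proof of Lemma A.1

In this proof, $\phi_R$ and $\tilde\phi_R$ are the rooted functions of $W$ and $\widetilde W$. As noted in Section 2.1, $W$ generates the same spaces as $B$. Since $W\in\mathcal L^{\otimes m}$, condition (i) shows that integrating one argument of $W$ against $\Gamma u$ is the same as integrating it against $u$, for $u\in U_{t-1}$.

We first show by induction on $|R|$ that $\tilde\phi_R=\phi_R$ for $|R|\le s$. By gluing, it suffices to treat a planted $S$. Its branches have size at most $s-1\le t-1$. The induction hypothesis, (i) and (ii) give
$$\tilde\phi_S=\Gamma^*W(\Gamma\phi_{R_1}\otimes\dots\otimes\Gamma\phi_{R_{m-1}})=\Gamma^*\phi_S=\phi_S .$$

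Now let $|T|\le k=s+t$. Cutting an incidence $(v,e)$ splits $T$ into two hypertrees rooted at $v$: a planted one $S$ that contains $e$, and the remainder $R$. Either $|R|\le t-1$ or $|S|\le s$. Orient the incidence toward $e$ if $|R|\le t-1$, and toward $v$ otherwise. The incidence graph is a finite tree, so it has a sink.

If the sink is a vertex, then $T$ consists of planted hypertrees of size at most $s$ glued at that vertex. Therefore
$$\hom(T,\widetilde W)=\mathbb E\prod_S\tilde\phi_S=\mathbb E\prod_S\phi_S=\hom(T,W).$$
If the sink is a hyperedge, the rooted hypertrees $R_1,\dots,R_m$ at its vertices have size at most $t-1\le s$. Therefore
$$\hom(T,\widetilde W)=\langle W,\Gamma\phi_{R_1}\otimes\dots\otimes\Gamma\phi_{R_m}\rangle=\hom(T,W).\qquad∎$$

### A.4 Proof of Lemma A.2

If $\kappa_k=K$, take $\widetilde W=W$. Otherwise write $\kappa=\kappa_k$ and choose $\Gamma$ as follows.

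*Odd $k$.* Here $t-1=s$. Let $\Gamma$ be the orthogonal projection onto $U_s$. Lemma A.1 applies because $W\Psi_s\subseteq U_s$. Also $\Gamma1=1$, and $\dim\Gamma\mathcal L=\dim\bar U_s=\kappa$ by (R1).

*Even $k$.* Here $t=s$. Let $v_1,\dots,v_{\kappa-1}$ be a basis of $B\Psi_t^0$. By (R2), these functions and $1$ form a basis of $V_t$. Put $v_0=W1=1+\epsilon B1$. Then $v_0,\dots,v_{\kappa-1}$ span $W\Psi_t$.

By (R1), we can extend $\bar U_{t-1}$ to a $\kappa$-dimensional space $U\subseteq\mathcal L$ whose pairing with $V_t$ is nonsingular. For small $\epsilon$, $U$ therefore has a basis $u_0,\dots,u_{\kappa-1}$, bounded uniformly in $\epsilon$, with $\langle u_i,v_j\rangle=1\{i=j\}$. Define
$$\Gamma f=\sum_j\langle f,v_j\rangle u_j,\qquad\text{so that}\qquad\Gamma^*f=\sum_j\langle f,u_j\rangle v_j .$$
Then $\Gamma^*$ fixes each $v_j$. For $f\in U_{t-1}$ we have $\Gamma f=\Gamma\bar f=\bar f$. So Lemma A.1 applies. Moreover $\Gamma^*1=v_0-\epsilon\Gamma^*B1=1+O(\epsilon)$.

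*Realization as a DCMM model.* In both cases, $\Gamma^*$ is uniformly bounded and maps into the fixed finite-dimensional space $U_s+\mathcal L$ of bounded functions. Hence $\|\widetilde W-1\|_\infty\le C\epsilon$.

Let $\widetilde V$ be the smallest space with $\widetilde W\in\widetilde V^{\otimes m}$. Its dimension $\widetilde K$ is at most $\kappa$, and it contains $u=\widetilde W1=1+O(\epsilon)$. Complete $u$ to a basis of $\widetilde V$ with orthonormal mean-zero functions $g_1,\dots,g_{\widetilde K-1}$. These are uniformly bounded, and the Gram matrix of the basis is $I+O(\epsilon)$. Since $\widetilde W-u^{\otimes m}=O(\epsilon)$, the coefficient tensor of $\widetilde W$ in this basis is
$$\mathcal C=(1,0,\dots,0)^{\otimes m}+O(\epsilon).$$

The points $\xi(x)=(g_j(x)/u(x))_j$ stay in a bounded subset of $\mathbb R^{\widetilde K-1}$. Enclose it in a fixed nondegenerate simplex with vertices $\omega_1,\dots,\omega_{\widetilde K}$. Let $\tilde\pi(x)$ be the barycentric coordinates of $\xi(x)$, and set
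$$\widetilde{\mathcal P}_{a_1\cdots a_m}=[\mathcal C;(1,\omega_{a_1}),\dots,(1,\omega_{a_m})]=1+O(\epsilon)>0 .$$
Multilinearity gives the stated form. The matricization has rank $\widetilde K$ because $\widetilde V$ is minimal. ∎

### A.5 Proof of Lemma A.3

For sets $\Omega$ and $H$ of hyperedges, put
$$b_\Omega(H)=\mathbb E[y_H\mid\mathcal A_\Omega],\qquad \tilde b_\Omega(H)=\widetilde{\mathbb E}[\tilde y_H\mid\mathcal A_\Omega].$$
Both are functions of $\mathcal A_\Omega=(\mathcal A_e)_{e\in\Omega}$, all of whose values have positive probability under both laws. Let $\delta_\Omega=b_\Omega-\tilde b_\Omega$ and $D_\Omega(H)=\mathbb E\,\delta_\Omega(H)^2$, with expectation under $\mathbb P$. We write $H+e$ for $H\cup\{e\}$.

*Step 1: revealing one hyperedge.* We claim that for $e\notin\Omega\cup H$,
$$D_{\Omega+e}(H)\le(1+8a_e)\,D_\Omega(H)+6\,D_\Omega(H+e)+27\,a_H\,D_\Omega(e).\tag{A.1}$$

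Drop the subscript $\Omega$. Let $\chi=(\mathcal A_e-q_e)/\sigma_e$ and $p=\mathbb P(\mathcal A_e=1\mid\mathcal A_\Omega)=q_e+\sigma_eb(e)$. Given $\mathcal A_\Omega$, the variable $\chi$ has mean $b(e)$ and variance $\nu=p(1-p)/\sigma_e^2$. Since $x(1-x)$ is $1$-Lipschitz on $[0,1]$,
$$\nu,\tilde\nu\in[1/2,3/2],\qquad|\nu-\tilde\nu|\le|\delta(e)|/\sigma_e .$$
The conditional covariance of $y_H$ and $\chi$ equals that of $y_H$ and $y_e$, which is $\gamma=b(H+e)-b(H)b(e)$. In particular $|\gamma|\le\sqrt{a_Ha_e}$. As $\chi$ takes only two values, regression on it is linear:
$$b_{\Omega+e}(H)=b(H)+\beta\,(\chi-b(e)),\qquad\beta=\gamma/\nu .$$
The same holds with tildes, and $|\tilde\beta|\le2\sqrt{a_Ha_e}$. Subtracting the two formulas gives
$$\delta_{\Omega+e}(H)=\delta(H)-\tilde\beta\,\delta(e)+(\beta-\tilde\beta)(\chi-b(e)).$$
Under $\mathbb P$ the last term has conditional mean zero. Therefore
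$$D_{\Omega+e}(H)=\mathbb E\big(\delta(H)-\tilde\beta\delta(e)\big)^2+\mathbb E\,\nu(\beta-\tilde\beta)^2.$$

For the first term, $a_e\le1/16$ gives
$$\big(\delta(H)-\tilde\beta\delta(e)\big)^2\le(1+2a_e)\,\delta(H)^2+3a_H\,\delta(e)^2 .$$
For the second term, use the identity
$$\nu(\beta-\tilde\beta)=\delta(H+e)-\tilde b(e)\,\delta(H)-b(H)\,\delta(e)+\tilde\beta(\tilde\nu-\nu).$$
Here $|\tilde b(e)|\le\sqrt{a_e}$. Each of the last two summands is at most $\sqrt{a_H}\,|\delta(e)|$ in absolute value, because $2\sqrt{a_e}/\sigma_e=2\eta\le1$. With $\nu\ge1/2$ we obtain
$$\nu(\beta-\tilde\beta)^2\le6\,\delta(H+e)^2+6a_e\,\delta(H)^2+24a_H\,\delta(e)^2 .$$
This proves (A.1).

*Step 2: exploring a neighborhood.* Order the hyperedges, and let $D^*(e)=\max_{\Omega\not\ni e}D_\Omega(e)$. Consider a state $(H,\Omega)$, where $H$ is connected and disjoint from $\Omega$.

- If no member of $\Omega$ shares a node with $H$, then $\mathcal A_\Omega$ is independent of the latent variables in $H$ under both laws. Hence $D_\Omega(H)=\Delta_H^2$, and we stop.
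- Otherwise let $e$ be the first such member. Inequality (A.1) bounds $D_\Omega(H)$ by the values at the two states $(H,\Omega\setminus\{e\})$ and $(H+e,\Omega\setminus\{e\})$, with factors $1+8a_e$ and $6$, plus the remainder $27a_HD^*(e)$.

Starting from $(\{g\},\Omega)$, this rule builds a finite binary tree of states. Two states on different branches have different sets $H$, because the hyperedge at which they separate belongs to exactly one of them. Along a branch, each hyperedge is examined at most once. So each $H$ occurs at no more than one leaf, and each pair $(H,e)$ occurs at no more than one internal state.

On the path to a state with set $H$, all examined hyperedges are distinct and meet $H$. The product of the factors along the path is therefore at most $6^{|H|}\exp(8m\lambda|H|)\le7^{|H|}$, provided $c_m$ is small. Writing $e\sim H$ when $e$ meets $H$, we get
$$D^*(g)\le\sum_{H\ni g}7^{|H|}\Delta_H^2+27\sum_{H\ni g}7^{|H|}a_H\sum_{e\sim H}D^*(e),$$
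where the sums are over connected $H$.

*Step 3: summation.* Let $\mathcal D=\sum_gD^*(g)$, which is finite. Sum the last display over $g$, use $|H|\,7^{|H|}\le14^{|H|}$, and apply Lemma A.4 with $N=e$. This gives
$$\mathcal D\le\sum_H14^{|H|}\Delta_H^2+27\big(\exp(42m\lambda)-1\big)\,\mathcal D .$$
For small $c_m$ it follows that $\mathcal D\le2\sum_H14^{|H|}\Delta_H^2$.

Finally, the divergence between Bernoulli laws with means $p$ and $\tilde p$ is at most $(p-\tilde p)^2/(\tilde p(1-\tilde p))$. In the notation of Step 1 this equals $\delta(e)^2/\tilde\nu\le2\delta(e)^2$. The chain rule gives ${\rm KL}(\mathbb P\|\widetilde{\mathbb P})\le2\mathcal D$. ∎

### A.6 Proof of Lemma A.4

We prove the bound for the sum restricted to $|G|\le j$, for all $N$, by induction on $j$. The case $j=0$ is clear.

Let $G_1$ consist of the members of $G$ that meet $N$. If $G$ is nonempty, so is $G_1$. The set $G\setminus G_1$ is anchored at the nodes of $G_1$, of which there are at most $m|G_1|$. By induction the sum is at most
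$$\sum_{G_1}z^{|G_1|}a_{G_1}\exp(3mz\lambda|G_1|)\le\prod_{e\cap N\ne\emptyset}(1+3za_e)\le\exp(3z\lambda|N|).\qquad∎$$

## B Proof of Theorem 3.1

Steps 1–3 use no central hyperedge. Condition on all the other hyperedges, so that the $X_e$ and $w_*$ are fixed. Let
$$M=\sum_e\mathcal Q_eX_e,\qquad v=\sum_e\mathcal Q_e\|X_e\|_F^2 .$$
By (1.1), $\mathcal Q_e$ is a sum of $K$ terms, each a function of $i_1$ times a function of $(i_2,\dots,i_m)$. The matrix $X_e$ is a column vector depending on $i_1$ times a row vector depending on $(i_2,\dots,i_m)$. The sum runs over a product set, so ${\rm rank}(M)\le K$.

Since $\mathbb E\|\hat M-M\|_F^2\le v$, Markov's inequality gives $\|\hat M-M\|_F^2\le\tau v$, except with probability $1/\tau$.

Next, $\hat v\ge v/\tau$ except with probability $4/\tau$. This is automatic if $v\le\tau w_*$. Otherwise, $\sum_e\mathcal A_e\|X_e\|_F^2$ has mean $v$ and variance at most $w_*v$. By Chebyshev's inequality it falls below $v/2$ with probability at most $4w_*/v<4/\tau$.

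Outside these two events, $\sigma_{K+1}(\hat M)\le\|\hat M-M\|_F\le\tau\sqrt{\hat v}$. ∎

## C Proof of Theorem 3.2

By (2.1), every group has size of order $n$, and $\theta_i\asymp\bar\theta$ on the retained nodes.

### C.1 Reduction and a preliminary lemma

A direct variance calculation shows that, after calibration, $\vartheta_e=\zeta\theta_e$ with
$$\zeta=1+\epsilon\,\mathbb EB+O_P\big(\epsilon n^{-1/2}+(nd)^{-1/2}\big).$$
The error is $o_P(\epsilon)$, because $nd\epsilon^2=n\ell\to\infty$.

The data inside $I_0$ are independent of everything used later. Conditionally on them, $\mathcal Q_e=\vartheta_e(1+\epsilon B_n)$, where $B_n=(W/\zeta-1)/\epsilon\to B-\mathbb EB$ in probability. A shift of $B$ does not change $\kappa_k$, and $d$ and $\ell$ change only by a factor $1+o_P(1)$. It therefore suffices to treat the case where $\vartheta=\theta$ and $W=1+\epsilon B_n$, for deterministic multilinear kernels $B_n\to B$.

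For $1\le j\le m$, define
$$z_R^j=\ell^{-|R|/2}\,\frac{\sum_{i\in I_j}\theta_iY_R(i)\,\pi_i}{\sum_{i\in I_j}\theta_i}\in\mathbb R^K.$$

**Lemma C.1.** *(a) $\mathbb EY_R(i)^{2m}\le C$ for all $|R|\le s_0$ and all central $i$. (b) If $|R|\le s$, then $z_R^j\to\mathbb E[\phi_R(\pi)\pi]$ in probability.*

### C.2 Main proof

Define $M$ and $v$ as in Section B, now conditioning on the memberships as well.

*Noise.* Lemma C.1(a) and Hölder's inequality give $\mathbb E\|X_e\|_F^2\le C$. Since $\mathcal Q_e\le C\theta_e$, we have $\mathbb Ev\le Cnd$. Bounding the maximum by a sum gives $\mathbb Ew_*\le Cn\le Cnd$. Therefore
$$\|\hat M-M\|_F=O_P(\sqrt{nd}),\qquad\sqrt{\hat v}=O_P(\sqrt{nd}).\tag{C.1}$$

*Signal.* Keep only the rows with $|R|\le s$ and the columns with $|S|\le t$. This cannot increase any singular value. Let $\hat\phi_R^j$ be the element of $\mathcal L$ with $\mathbb E[\hat\phi_R^j(\pi)\pi]=z_R^j$. By Lemma C.1(b), $\hat\phi_R^j\to\bar\phi_R$ in probability. Put $\hat\psi_S=\hat\phi^2_{R_1}\otimes\dots\otimes\hat\phi^m_{R_{m-1}}$. Multilinearity gives
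$$M(R,S)=\Theta\,\ell^{(|R|+|S|-1)/2}\,N(R,S),\qquad N(R,S)=\langle\hat\phi_R^1,W\hat\psi_S\rangle,$$
where $\Theta=\prod_{j=1}^m\sum_{i\in I_j}\theta_i\asymp nd$.

Let $c_S$ be the integral of $\hat\psi_S$ under $F^{\otimes(m-1)}$. Then $c_{S_0}=1$ and $c_S\to\mathbb E\psi_S$. For each $S\neq S_0$, subtract $c_S$ times column $S_0$ of $N$ from column $S$, and divide the result by $\epsilon$. The function $\hat\psi_S-c_S\hat\psi_{S_0}$ has mean zero, so the new entries are
$$\big\langle\hat\phi^1_R,\,B_n(\hat\psi_S-c_S\hat\psi_{S_0})\big\rangle\ \longrightarrow\ \big\langle\phi_R,\,\phi_S-(\mathbb E\psi_S)\phi_{S_0}\big\rangle .$$
The entries of column $S_0$ tend to $\langle\phi_R,1\rangle$. By (2.2), the limiting matrix has rank $\kappa_k$.

The column operations multiply $N$ by a matrix whose norm is at most $C/\epsilon$ with probability tending to one. So $\sigma_{\kappa_k}(N)\ge c\epsilon$ with probability tending to one. Since $\ell=O(1)$, the row factors $\ell^{|R|/2}$ are at least $c\ell^{s/2}$, and the column factors $\ell^{(|S|-1)/2}$ are at least $c\ell^{(t-1)/2}$. Hence
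$$\sigma_{\kappa_k}(M)\ge c\,nd\,\epsilon\,\ell^{(k-1)/2}=c\sqrt{nd}\,\sqrt{n\ell^k}.$$
Together with (C.1), Weyl's inequality and $\tau^2=o(n\ell^k)$, this proves the theorem. ∎

### C.3 Proof of Lemma C.1

On the retained nodes, $\theta_e\asymp d/n^{m-1}$. Given the memberships, the $Z_e$ are independent and satisfy
$$|\mathbb EZ_e|\le C\sqrt\ell\le C,\qquad\mathbb E|Z_e|^j\le Cd^{j/2}\theta_e^{1-j}\le Cn^{(m-1)(j-1)}\quad(2\le j\le2m).\tag{C.2}$$

*(a)* Write $Y_R(i)^{2m}$ as an average over $2m$ independent uniform embeddings. For each hyperedge of $R$, partition the embeddings according to the image of that hyperedge. A class of size $j$ forces $j$ embeddings to agree on the $m-1$ vertices of the hyperedge that are farthest from the root. These vertex sets are disjoint for different hyperedges. So a given system of partitions has probability at most $C\prod n^{-(m-1)(j-1)}$, where the product is over all classes. By (C.2), the corresponding expectation is at most $C\prod n^{(m-1)(j-1)}$ in absolute value. There are finitely many systems, which proves (a).

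*(b)* The vector $z_R^j$ is an average, with comparable weights, of $\pi_{\rm root}\prod_{e\in R}(Z_e/\sqrt\ell)$ over embeddings whose root ranges over $I_j$. The conditional mean of $Z_e/\sqrt\ell$ is $B_n(\pi_e)$, so $\mathbb Ez_R^j\to\mathbb E[\phi_R(\pi)\pi]$.

Two embeddings with no common node give independent terms. Suppose they share at least one node and exactly $w$ hyperedges. Then they share at least $1+w(m-1)$ nodes, which happens for a fraction $O(n^{-1-w(m-1)})$ of the pairs. By (C.2), their covariance is $O\big((n^{m-1}/\ell)^w\big)$. The variance of each coordinate is therefore at most
$$\frac Cn\sum_{w\le|R|}\ell^{-w}\le\frac{C}{n\ell^k}\to0.\qquad∎$$

## D Proofs for Section 4

Let $J\ge2$, and suppose $k^*=\min\{k:\kappa_k\ge J\}$ exists and the model is regular at level $k^*-1$. Then
$$J\text{ communities are detectable}\iff n\ell^{k^*}\to\infty.\tag{D.1}$$
Indeed, if $n\ell^{k^*}\to\infty$, apply Theorems 3.1 and 3.2 with $\tau=(n\ell^{k^*})^{1/4}$. Otherwise $n\ell^{k^*}$ is bounded along a subsequence, and Theorem 2.1 applies there at level $k^*-1$.

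### D.1 Proof of Lemma 4.1

The map $u\mapsto\mathbb E[u(\pi)\pi]$ is a bijection from the mean-zero part of $\mathcal L$ to $\{z:\sum_az_a=0\}$. By definiteness, if $\mathbb Eu=0$ and $\langle u,B(u\otimes1\otimes\dots\otimes1)\rangle=0$, then $\bar u=0$.

Let $u\in U_{t-1}$ with $\bar u\perp V_t$. Then $u\perp V_t$, so $\mathbb Eu=0$ and $u\otimes1\otimes\dots\otimes1\in\Psi^0_t$. The image of this function under $B$ lies in $V_t$ and is therefore orthogonal to $u$. Hence $\bar u=0$, which is (R1).

Now let $m=2$, and suppose $B\psi=1$ with $\mathbb E\psi=0$. Then $\langle\psi,B\psi\rangle=0$, so $\bar\psi=0$ and $B\psi=0$. This contradiction proves (R2). ∎

### D.2 Proof of Theorem 4.1

First take pure memberships, so that $h_0=0$ and functions are vectors in $\mathbb R^K$. Let $\Phi_j$ be the $K\times r_j$ matrix of values of the $\phi_R$ with $|R|\le j$. Let $\Lambda_j$ be the $K\times p_j$ matrix of values of the generators (2.2) of $V_j$. Their entries are polynomials in $(\mathcal B,h)$, and are defined even if some $h_a$ vanish.

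**Lemma D.1.** *For every $K\ge1$ and almost every $(\mathcal B,h)$, ${\rm rank}\,\Phi_j=\min\{K,r_j\}$ for all $j\ge0$, and ${\rm rank}\,\Lambda_j=\min\{K,p_j\}$ for all $j\ge1$. This also holds when the diagonal of $\mathcal B$ is constrained to vanish.*

*Proof of the theorem.* The number $\kappa_k$ is the rank of an $r_s\times p_t$ matrix whose entries are polynomials in $(\mathcal B,h)$, and it never exceeds $\min\{K,\rho_k\}$. A nonzero polynomial vanishes only on a null set. So it suffices to attain this bound at one point, which we take with $h_0=0$ and all other $h_a$ positive.

For even $k$, $\kappa_k={\rm rank}\,\Lambda_t$, and Lemma D.1 applies. For odd $k$, Lemma 4.1 gives $\kappa_k={\rm rank}\,\Phi_s$ for definite models. These form a nonempty open set, with or without the diagonal constraint, as the tensor $1\{a_1=\dots=a_m\}-1$ shows. So Lemma D.1 applies again. Thus, almost everywhere, $\kappa_k=\min\{K,\rho_k\}$ for all $k$.

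To check regularity, suppose $\rho_k<K$. Since $2t-1\le k$, we have $\kappa_{2t-1}=r_{t-1}\ge\dim\bar U_{t-1}$, which gives (R1). If $k$ is even, then $\dim V_t=p_t$. The generators (2.2) are then linearly independent, which gives (R2). Now (D.1) completes the proof. ∎

*Proof of Lemma D.1.* For each matrix it suffices to find one point with the stated rank, and zero weights are allowed. The claim for $\Phi_0$ is trivial. Assume the claim for $\Phi_j$, for all $K$. We prove it for $\Phi_{j+1}$ and $\Lambda_{j+1}$.

Let $K_0=\min\{K,r_j\}$. On the first $K_0$ communities, which we call the core, choose a definite model with positive weights and $U_j=\mathbb R^{K_0}$. By Lemma 4.1, $V_{j+1}=\mathbb R^{K_0}$ as well. So both matrices have rank $K_0$ on the core. If $K\le r_j$, we are done.

Otherwise $K_0=r_j$, and the $\phi_R$ with $|R|\le j$ form a basis on the core. The symmetrizations of the $\psi_S$ with $|S|\le j+1$ are distinct symmetric monomials in this basis. They are therefore linearly independent.

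Give the remaining communities weight zero, so that they affect neither the core nor one another. For such a community $a$, the entries $\mathcal B_{ab_2\cdots b_m}$ with $b_2,\dots,b_m$ in the core are off-diagonal and form a free symmetric array. By the linear independence just shown, the numbers $\phi_S(a)$, $|S|\le j+1$, can be assigned arbitrary values $\upsilon_S$.

Row $a$ of $\Phi_{j+1}$ consists of distinct monomials in the $\upsilon_S$. Row $a$ of $\Lambda_{j+1}$ consists of $1$ and the numbers $\upsilon_S-(\mathbb E\psi_S)\upsilon_{S_0}$ for $S\ne S_0$. In each case the entries are linearly independent polynomials, so the possible rows span the whole space. Each additional community can therefore raise the rank by one, until the matrix has full column rank. ∎

### D.3 Proof of Theorem 4.2

By Lemma 4.1 the model is regular at every level. If $k^*<\infty$, apply (D.1). For $m=2$, $V_t$ is spanned by $1$ and the image under $B$ of the mean-zero part of $\bar U_{t-1}$. Hence
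$$\kappa_{2t}=\dim V_t\le\dim\bar U_{t-1}=\kappa_{2t-1},$$
so $k^*$ is odd. If $k^*=\infty$, apply Theorem 2.1 at any level $k\ge1/\delta$. ∎

### D.4 Calculation for Example 1

Let $z(a)=h_a^{m-1}$, which takes $K$ distinct values. By induction, $\phi_R=z^{|R|}$. The model is definite, so
$$\kappa_{2j+1}=\dim U_j=\min\{K,j+1\}.$$
For $m=2$, Theorem 4.2 gives $k^*=2K-1$.

Let $m\ge3$. Since $\kappa_{k-1}\le\kappa_k\le\rho_k$, we have $\kappa_2=1=p_1$ and $\kappa_4=2=p_2$. The generators (2.2) are thus independent for $t\le2$, and the model is regular at levels $2$ and $4$. This gives $k^*=2K-1$ for $K\le3$.

For $t\ge3$, there are planted hypertrees of size three with $\mathbb E\psi_S=\mathbb Ez^2$ and with $\mathbb E\psi_S=(\mathbb Ez)^2$. These two numbers differ, so (2.2) gives $z\in V_t$. It follows that $V_t={\rm span}\{1,z,\dots,z^t\}$ and $\kappa_{2t}=\min\{K,t+1\}$. For $K\ge4$ we obtain $k^*=2K-2$. The level $k^*-1$ is odd, so the model is regular there by Lemma 4.1, and (D.1) applies. ∎
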